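# The Minimax Regret of Contextual Bandits with Knapsacks for Every Convex Model Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax regret of stochastic contextual bandits with knapsacks (CBwK) for every convex class of reward and cost functions. Existing guarantees for general classes are stated through regression error, and are known to be tight only for particular or enlarged classes. We introduce an explicit quantity, the box complexity, which measures the hardest product of two-point problems inside the class. For a fixed number of arms and resources, linear budgets, and means bounded away from 0 and 1, it equals the minimax regret up to logarithmic factors and an additive $\tilde O(\sqrt T)$ term. Without budgets the $\sqrt T$ term disappears, so ordinary stochastic contextual bandits are characterized as well. As consequences, learning rewards and costs together is no harder than learning one of them with the other known, and regression rates can be polynomially larger than the true regret. The results are statistical, and the algorithm is not oracle-efficient.

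## 1 INTRODUCTION

In contextual bandits (CB), a learner sees a context, chooses one of $K$ arms and collects a random reward. In CBwK each choice also consumes $d$ resources, and play ends when one of them runs out (Badanidiyuru et al., 2014; Agrawal et al., 2016). Under realizability, the mean reward lies in a known class $\mathcal F$ and the mean cost in a known class $\mathcal G$.

Han et al. (2023) and Slivkins et al. (2023) reduce this problem to online regression. For budgets of order $T$, their regret is about $\sqrt{KT\,\mathrm{Reg}_{\rm sq}}$, where $\mathrm{Reg}_{\rm sq}$ is the cumulative squared error on $\mathcal F$ and $\mathcal G$. Han et al. also show that the cost class can be a source of hardness by itself. They call it *inseparable* when no policy can reliably identify the better arm, and they derive a lower bound from that property.

These bounds do not determine the regret of a given class. Inseparability is defined by quantifying over all algorithms, and it has no known converse. For nonparametric classes, the matching lower bound holds only after the class is enlarged, as in Foster and Rakhlin (2020). A gap remains even without budgets. The upper and lower bounds given by the Decision-Estimation Coefficient (DEC) differ by an estimation term (Foster et al., 2021a, 2023). For convex classes, Chen et al. (2024) narrowed the difference to polynomial factors. This leaves the following question.

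*Given a class of reward and cost functions, what is its minimax regret?*

We answer it for every convex class. Such classes include linear, Hölder, Sobolev and kernel balls, shape-constrained classes, and classes with arbitrary convex restrictions linking arms, rewards and costs. The difficulty is that an optimal learner must ignore parts of the model that cannot be estimated and do not affect decisions, while still using whatever they reveal about the parts that do.

### 1.1 Our contributions

**A Characterization of the Minimax Regret:** A *box* is a set of contexts at each of which the class can independently take either of two prescribed values. Theorem 3.1 shows that the hardest box determines the regret. In other words, Assouad's method is tight for every convex class. The result covers unknown context distributions, and its constants do not depend on the class. For $d=0$, it reduces the polynomial gap above to a polylogarithmic one in stochastic CB with a fixed number of arms.

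**Decoupling of Rewards and Costs:** Theorem 3.4 shows that $\mathcal F\times\mathcal G$ is as hard as its hardest subproblem in which either the reward function or the cost function is known.

**Rates Below Regression:** With nondecreasing rewards, the regret is $\tilde O(\sqrt T)$ if costs are nonincreasing and $\tilde\Theta(T^{2/3})$ if they are nondecreasing. The two cost classes are isometric, so entropies and regression errors cannot determine the regret. For concave rewards and convex costs in dimension $q\ge2$, the optimal exponent is $\frac{q+1}{q+3}$, whereas regression gives $\frac{q+2}{q+4}$.

### 1.2 Other related works

**Realizable CB and CBwK:** Other work treats smaller budgets (Chzhen et al., 2023; Guo and Liu, 2025), instance-dependent rates (Foster et al., 2021b; Ben Yahmed, 2026) and offline oracles (Simchi-Levi and Xu, 2022; Qin and Zhang, 2026). The upper bounds in these papers all pay for estimating the mean functions. The DEC theory covers far more general decision problems than ours.

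**Hardest Subproblems:** Donoho et al. (1990) studied hardest rectangular subproblems for orthosymmetric, quadratically convex sets in the Gaussian sequence model. Neykov (2023) characterized estimation over arbitrary bounded convex sets in that model. Our theorem is an interactive result in the same spirit.

**Techniques We Build On:** Counting shattered patterns comes from Alon et al. (1997), and using the count as a potential comes from Alon et al. (2021). Inverse gap weighting is due to Abe and Long (1999). We also use the information-theoretic regret analysis of Russo and Van Roy (2016), the chaining of mutual information (Asadi et al., 2018), and the passage from Bayesian to minimax regret (Bubeck et al., 2015). Section 4 adapts the center-of-gravity method. Cutting planes were used with bandit feedback by Agarwal et al. (2011), and for recovering primal solutions by Nemirovski et al. (2010).

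## 2 PRELIMINARIES

**Notations.** The symbol $\lesssim$ hides absolute constants, and a tilde hides powers of $\log T$. The norm $\|\cdot\|$ is the maximum norm. Throughout, $T\ge4$, $D=K(d+1)$ and $\xi=T^{-3}$.

### 2.1 Basic setup

The context space $\mathcal X$ is countable. This only avoids measurability questions, and no bound depends on its size. Arm $K$ is a null arm with no reward and no cost. Let $\mathbb U$ be the set of $K\times(d+1)$ matrices with entries in $[0,1]$ and last row zero, and write $u_a$ for row $a$ of $u$. A *model* is a map $m:\mathcal X\to\mathbb U$ with rows $m(x)_a=(f(x,a),\boldsymbol g(x,a))$.

An *instance* consists of a context distribution $P$ and, for each $(x,a)$, a distribution on $[0,1]^{d+1}$ with mean $m(x)_a$. In round $t$ the learner sees an independent $x_t\sim P$, picks $a_t$, and observes a fresh outcome $(r_t,\boldsymbol c_t)$. The instance, including $P$, is unknown.

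**Assumption 2.1.** The model belongs to a known convex class $\mathcal M$.

The usual setting is $\mathcal M=\mathcal F\times\mathcal G$, but we do not require a product. Given a budget vector $\boldsymbol B$, play stops after the first round in which the consumption of some resource $j$ exceeds $B_j-1$. Let $\mathrm{OPT}_{\rm DP}$ be the expected reward of the best dynamic policy that knows the instance.

**Definition 2.1.** The regret $\mathrm{Reg}(T)$ is $\mathrm{OPT}_{\rm DP}$ minus the learner's expected reward. For $\rho\in(0,1]$,
$$\mathrm{Reg}^*_\rho(T;\mathcal M)=\sup_{\boldsymbol B\ge\rho T\mathbf 1}\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathrm{Reg}(T).$$

Let $\mathrm{OPT}$ be the largest per-round mean reward of a static randomized policy whose per-round mean cost is at most $\boldsymbol B/T$. Then $\mathrm{OPT}_{\rm DP}\le T\,\mathrm{OPT}$ (Agrawal and Devanur, 2016, Lemma 1; Han et al., 2023, Lemma 2.1).

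The next condition is used only for lower bounds. It keeps Bernoulli noise nondegenerate and makes the hard budgets linear in $T$.

**Assumption 2.2.** For all models in $\mathcal M$, the mean rewards and costs of non-null arms lie in $[c_0,1-c_0]$, where $c_0\ge2\xi$.

### 2.2 Prices and Gaps

For a price $\lambda\in\mathbb R_+^d$ and any real $K\times(d+1)$ matrix $u$, put
$$\ell_a(u)=u_{a,0}-\sum_{j=1}^d\lambda_ju_{a,j},\qquad V(u)=\max_a\ell_a(u),\qquad\Delta_a(u)=V(u)-\ell_a(u).$$
Arm $a$ is *optimal at* $u$ if $\Delta_a(u)=0$. The *priced problem* has the same feedback as CBwK but no budget, and its regret is
$$\mathrm{Reg}_\lambda(T)=\mathbb E\sum_{t=1}^T\Delta_{a_t}(m(x_t)).$$
For $d=0$ this is ordinary CB, since a null arm is then dominated and uninformative.

### 2.3 Box Complexity

**Definition 2.2.** A *box* of size $k\le T$ in $\mathcal M$ consists of distinct contexts $x_1,\dots,x_k$ and pairs $u_i^-,u_i^+\in\mathbb U$ with the following property. For every $\sigma\in\{-,+\}^k$, some $m_\sigma\in\mathcal M$ satisfies $\|m_\sigma(x_i)-u_i^{\sigma_i}\|\le\xi$ for all $i$. The *weight* of a pair is
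$$\omega_k(u,v)=\min_a\frac{\Delta_a(u)+\Delta_a(v)}{k/T+\|u_a-v_a\|^2}.$$
The *box complexity* is
$$\mathsf{Box}_\lambda(T;\mathcal M)=\sup_{\text{boxes}}\sum_{i=1}^k\omega_k(u_i^-,u_i^+),\qquad\mathsf{Box}(T;\mathcal M)=\sup_{\lambda\ge0}\mathsf{Box}_\lambda(T;\mathcal M).$$

The weight is the cost of a two-point problem at one of $k$ equally likely contexts. Each pull of arm $a$ costs about the numerator. The learner keeps paying until the $T/k$ visits run out, or until about $\|u_a-v_a\|^{-2}$ pulls have told $u$ from $v$.

## 3 ALGORITHM AND THEORETICAL GUARANTEES

Our main result combines Theorems 3.2, 3.3 and 4.1 below.

**Theorem 3.1.** *Let $d\ge1$. Under Assumption 2.1,*
$$\mathrm{Reg}^*_\rho(T;\mathcal M)\lesssim K^8d^6\log^{11}(dT)\,\big(\mathsf{Box}(T;\mathcal M)+\sqrt T/\rho\big).$$
*Suppose also that Assumption 2.2 holds and $\rho\le c_0/4$. Then, with constants depending only on $K,d,c_0,\rho$,*
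$$\mathrm{Reg}^*_\rho(T;\mathcal M)+\sqrt T=\tilde\Theta\big(\mathsf{Box}(T;\mathcal M)+\sqrt T\big).$$
*For $d=0$, under both assumptions, the minimax CB regret lies between $\frac{c_0}{256}\mathsf{Box}-1$ and $O(K^8\log^9T)\,(\mathsf{Box}+1)$.*

### 3.1 The PosteriorGap Algorithm

We first fix a price. By a minimax theorem, it suffices to do well against each finitely supported prior on instances. Algorithm 1 does this by inverse gap weighting, applied to the posterior mean of the gap. Let $c_*=2.1/(2\sqrt{1.1})>1$.

> **Algorithm 1: PosteriorGap**
>
> **Input:** price $\lambda$, a prior, $R=\mathsf{Box}_\lambda(T;\mathcal M)+1+\|\lambda\|_1$, and $J=\lceil4K\log_{c_*}T\rceil$.
>
> Start with an empty data set $\mathcal D$. Run epochs $N=1,2,4,\dots$ until round $T$. Epoch $N$ uses $\alpha=R/N$ and consists of $J$ blocks of the following form.
>
> 1. Define $G_a(x)=\alpha+\mathbb E[\Delta_a(m(x))\mid\mathcal D,\text{ a fresh context equals }x]$.
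> 2. For $N$ rounds, play arm $a$ with probability proportional to $1/G_a(x_t)$.
> 3. Draw $\nu$ uniformly from $\{0,\dots,N\}$. Add to $\mathcal D$ all $N$ contexts, and the arms and outcomes of the first $\nu$ rounds.

**Theorem 3.2.** *Under Assumption 2.1, for every $\lambda$ there is an algorithm that satisfies, on every instance,*
$$\mathrm{Reg}_\lambda(T)\lesssim K^5D^3\log^9T\,\big(\mathsf{Box}_\lambda(T;\mathcal M)+1+\|\lambda\|_1\big).$$

The proof has three parts.

**Partitioning the class.** For each $k$, the absence of heavy boxes lets us describe a model with about $k$ bits, so that the remaining two-point problems have weight about $R/k$ or less. The description need not approximate the model.

**Chaining the descriptions.** We pass from $k$ bits to $2k$ bits along the posterior means. Each step costs $R/k$ per bit and involves about $k$ bits, so it costs about $R$. Information about the rest of the model is never charged.

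**Mixing with the posterior mean.** An arm can be cheap and informative in the true model while looking expensive to the learner. We therefore describe mixtures of the true model with the posterior mean. These lie in $\mathcal M$ by convexity, and their gaps can be compared with those that the learner sees.

### 3.2 Lower Bound Results

**Theorem 3.3.** *Let $\mathcal M$ be any class satisfying Assumption 2.2.*

*(a) For every $\lambda$ and every algorithm, some instance has*
$$\mathrm{Reg}_\lambda(T)\ge\frac{c_0}{256(d+1)}\mathsf{Box}_\lambda(T;\mathcal M)-\frac{(d+2)(1+\|\lambda\|_1)}T.$$

*(b) For $d\ge1$ and $\rho\le c_0/4$,*
$$\mathrm{Reg}^*_\rho(T;\mathcal M)\ge\frac{c_0}{256(d+1)}\mathsf{Box}(T;\mathcal M)-O\Big(\frac{\sqrt T\log(dT)}{c_0}\Big).$$

For (b), we set the budget just above the consumption of the policy that is greedy at price $\lambda$. This budget depends on the model and so leaks information. An exponential-moment form of Assouad's method controls the leak.

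### 3.3 Applications

**Decoupling.** For product classes, a hard box may be taken to vary only rewards or only costs.

**Theorem 3.4.** *If $\mathcal F$ and $\mathcal G$ are convex, then*
$$\mathsf{Box}(T;\mathcal F\times\mathcal G)\le16K\max\Big\{\sup_{\boldsymbol g\in\mathcal G}\mathsf{Box}(T;\mathcal F\times\{\boldsymbol g\}),\ \sup_{f\in\mathcal F}\mathsf{Box}(T;\{f\}\times\mathcal G)\Big\}.$$

Under the conditions of Theorem 3.1, it follows that $\mathrm{Reg}^*_\rho(T;\mathcal F\times\mathcal G)$ equals
$$\sup_{\boldsymbol g}\mathrm{Reg}^*_\rho(T;\mathcal F\times\{\boldsymbol g\})+\sup_f\mathrm{Reg}^*_\rho(T;\{f\}\times\mathcal G)$$
up to logarithmic factors and an additive $\tilde O(\sqrt T)$. The lower bound of Han et al. (2023) also treats one class at a time, but it uses either a slack budget or a reward that is equal across non-null arms. Theorem 3.4 shows that one class at a time always suffices, provided the known function ranges over its whole class.

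**Shape constraints.** Consider accept-or-reject problems, with $K=2$, $d=1$, $\rho=1/16$ and means in $[1/4,3/4]$. Contexts are the rational points of the domain.

**Proposition 3.5.** *The rates in the last column of Table 1 hold, with constants that may depend on $q$.*

*Table 1. The middle column is $T^{(1+p)/(2+p)}$, the regression rate for classes with $L_2$ entropy $\varepsilon^{-p}$.*

| $\mathcal F$ and $\mathcal G$ | Regression rate | Minimax regret |
|---|---|---|
| nondecreasing and nonincreasing on $[0,1]$ | $T^{2/3}$ | $\tilde O(\sqrt T)$ |
| both nondecreasing on $[0,1]$ | $T^{2/3}$ | $\tilde\Theta(T^{2/3})$ |
| concave and convex, 1-Lipschitz on the Euclidean unit ball of $\mathbb R^q$, $q\ge2$ | $T^{\frac{q+2}{q+4}}$ | $\tilde\Theta\big(T^{\frac{q+1}{q+3}}\big)$ |

## 4 ALGORITHM WITH BUDGET CONSTRAINTS

Theorem 3.2 needs a fixed price, so we cannot update the dual variable in every round. We use two stages. The first tries a small number of prices, chosen by cutting planes. The second plays a mixture of the policies found, which also corrects the spending of the first stage.

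Let $\Lambda=\{\lambda\ge0:\|\lambda\|_1\le3/\rho\}$. Suppose that for each $\lambda\in\Lambda$ an algorithm $\mathcal A_\lambda$ has $\mathrm{Reg}_\lambda(T)\le R_0$. Set
$$\Gamma=\tfrac4\rho\sqrt{2T\ln(2(d+1)T^3)},\qquad H=2R_0+\Gamma,\qquad W=6(d+1)^2H,$$
$$n_1=\lceil6(d+1)\ln T\rceil,\qquad n_2=\lceil2\log_2T\rceil,\qquad n=n_1n_2,\qquad\epsilon=8nW/T,$$
$$b_j=\frac{\min\{B_j,T\}-12\rho nW}T,\qquad\hat{\mathcal L}_t(\lambda)=r_t+\langle\lambda,\boldsymbol b-\boldsymbol c_t\rangle.$$

The algorithm keeps a number $\bar v$ and a pool of policies, each with an affine function $l_i$ on $\Lambda$. Write
$$\hat\phi=\max_il_i,\qquad E=\{(\lambda,v):\lambda\in\Lambda,\ \hat\phi(\lambda)\le v\le\bar v\}.$$

> **Algorithm 2: TwoStage-PriceSearch**
>
> Start with $\bar v=1$ and the null policy, whose function is $l_0(\lambda)=\langle\lambda,\boldsymbol b\rangle$.
>
> **Stage 1.** While $\bar v-\min_\Lambda\hat\phi>\epsilon$:
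>
> 1. Let $(\lambda_c,v_c)$ be the centroid of $E$.
> 2. A *trial* runs a fresh copy of $\mathcal A_{\lambda_c}$ and tracks $S(\lambda,v)=\sum_t(\hat{\mathcal L}_t(\lambda)-v)$ over its rounds. It ends as soon as $\max_E|S|\ge W$, and it *succeeds* if then $S(\lambda_c,v_c)\ge-H$.
> 3. Run trials until one succeeds or $n_2$ have failed. After a success of length $N$, add the uniform mixture of that trial's policies to the pool, with $l(\lambda)=(S(\lambda,0)-\Gamma)/N$. After $n_2$ failures, set $\bar v=v_c$.
>
> **Stage 2.** Let $T_0$ be the length of Stage 1. In all remaining rounds, play the mixture $p$ of the pool that maximizes
> $$\min_{\lambda\in\Lambda}\Big[\sum_{t\le T_0}\hat{\mathcal L}_t(\lambda)+(T-T_0)\sum_ip_il_i(\lambda)\Big].$$

If $24nW>T$, the algorithm simply plays the null arm.

**Theorem 4.1.** *For $d\ge1$ and $\boldsymbol B\ge\rho T\mathbf 1$, Algorithm 2 satisfies*
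$$\mathrm{Reg}(T)\lesssim d^3\log^2T\,\big(R_0+\sqrt{T\log(dT)}/\rho\big).$$

## 5 CONCLUSION

For convex classes, the hardest box determines the regret of stochastic contextual bandits, with or without knapsacks. Three questions remain.

First, our worst-case algorithm comes from a minimax theorem, and we do not know which computational oracle would suffice to attain the same rates. Second, we have not optimized the powers of $K$, $d$ and $\log T$, and we have treated only the worst case over linear budgets. Third, nonconvex classes need a further quantity. Suppose one arm pays $1/2$ and another pays $1/4$, except at one unknown context where it pays $3/4$. The box complexity is $O(1)$. Yet with $\sqrt T$ equally likely contexts, both searching for the exception and ignoring it cost order $\sqrt T$, as in the star-number lower bounds of Foster et al. (2021b).

## A PROOF OF RESULTS IN SECTION 3

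Whenever a price is fixed, put $Z=1+\|\lambda\|_1$. Then $|\ell_a(h)|\le Z\|h_a\|$. Each $\Delta_a$ is convex and $2Z$-Lipschitz, and $0\le\Delta_a\le Z$ on $\mathbb U$.

### A.1 Proof of Theorem 3.2

Recall that $R=\mathsf{Box}_\lambda(T;\mathcal M)+Z$. Call a convex set $Q\subset\mathbb U$ *$(\alpha,\gamma)$-separable* if, whenever $z\pm h\in Q$, some arm $a$ satisfies
$$\tfrac12\big[\Delta_a(z+h)+\Delta_a(z-h)\big]\le\alpha+\gamma\|h_a\|^2.$$
This property passes to convex subsets and to larger $\alpha$.

**Lemma A.1 (Partition).** *There is $\kappa\lesssim D^3\log^2T$ with the following property. For every $X\subset\mathcal X$ with $|X|\le T$ and every $k\le T$, the class $\mathcal M$ can be partitioned into at most $e^{\kappa(k-1)}$ cells so that, for each cell and each $x\in X$, the convex hull of $\{m(x):m\text{ in the cell}\}$ is $(R/T,4R/k)$-separable.*

*Proof.* Let $\Sigma\subset\mathbb U$ be the grid of mesh $\xi$, so that $|\Sigma|\le(T^3+1)^D$. Let $[u]$ be a nearest grid point to $u$. Call a pair *hard* if $\omega_k(u,v)>R/k$. Hard pairs have $\|u-v\|>3\xi$, since otherwise an arm optimal at $u$ has $\Delta_a(v)\le6Z\xi\le R/T$.

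A *pattern* is a subset of $X$ with a hard pair of grid points attached to each of its elements. A set $\mathcal N\subset\mathcal M$ *carries* the pattern if every choice of one point from each pair is matched within $\xi$ by a member of $\mathcal N$. Let $s(\mathcal N)$ count the patterns carried, including the empty one. A carried pattern on $k$ contexts would be a box of total weight above $R$. Hence carried patterns have at most $k-1$ contexts, and
$$s(\mathcal M)\le(1+T|\Sigma|^2)^{k-1}.$$

For nonempty convex $\mathcal N$, put $\mathcal N_{x,u}=\{m\in\mathcal N:\|m(x)-u\|\le\xi/2\}$, which is again convex. Call $u\in\Sigma$ *heavy at $x$* if
$$s(\mathcal N_{x,u})>\Big(1-\frac1{4D+4}\Big)s(\mathcal N).$$

*Claim: if $u,v$ lie in the convex hull of the points heavy at $x$, then $([u],[v])$ is not hard.*

By Carathéodory's theorem, $u$ and $v$ are convex combinations of at most $2D+2$ heavy points in total. More than $s(\mathcal N)/2$ patterns are carried by all the corresponding restrictions. Averaging the witnesses shows that both $\mathcal N_{x,u}$ and $\mathcal N_{x,v}$ carry these patterns. None of them involves $x$, because hard pairs are more than $3\xi$ apart. If $([u],[v])$ were hard, attaching it at $x$ would give equally many further patterns carried by $\mathcal N$. The total would exceed $s(\mathcal N)$, which proves the claim.

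Now encode $m\in\mathcal M$ as follows. Start from $\mathcal N=\mathcal M$. While $[m(x)]$ is not heavy at some $x\in X$, record $(x,[m(x)])$ for the first such $x$ and replace $\mathcal N$ by $\mathcal N_{x,[m(x)]}$. The set always contains $m$, so $s(\mathcal N)\ge1$. There are therefore at most $(4D+4)\ln s(\mathcal M)$ steps, each with at most $T|\Sigma|$ possible entries. Let the cells be the sets of models with the same record. This gives the stated count.

Models in one cell share the final $\mathcal N$, and all their rounded values are heavy. By the claim, any two points $z\pm h$ in the cell's hull at $x$ are within $\xi$ of a pair that is not hard. So for some $a$,
$$\Delta_a(z+h)+\Delta_a(z-h)\le\frac RT+\frac Rk(2\|h_a\|+2\xi)^2+4Z\xi\le\frac{2R}T+\frac{8R}k\|h_a\|^2.\qquad\square$$

For a reference point $w\in\mathbb U$, define the norm
$$\|h\|_w^2=\max_a\frac{\alpha}{\alpha+\Delta_a(w)}\|h_a\|^2.$$

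**Lemma A.2 (Slopes).** *Let $Q$ be $(\alpha,\gamma)$-separable, $\eta\in(0,1]$ and $\psi\ge0$. Suppose that every point $z$ of a segment satisfies $z\pm h\in Q$ and $\Delta_a(z)\ge\eta\Delta_a(w)-\psi$ for all $a$. If $b$ is optimal at one endpoint and $b'$ at the other, then*
$$|\ell_b(h)-\ell_{b'}(h)|\le4K\Big(\alpha+\sqrt{\gamma(\alpha+\psi)/\eta}\ \|h\|_w\Big).$$

*Proof.* Suppose first that $b$ and $b'$ are optimal at the same point $z$ of the segment, and that $s=|\ell_b(h)-\ell_{b'}(h)|>4\alpha$. Put $\theta=4\alpha/s<1$. Then
$$\tfrac12\big[V(z+\theta h)+V(z-\theta h)\big]\ge V(z)+2\alpha.$$
Separability therefore gives an arm with $\alpha+\Delta_a(z)\le\gamma\theta^2\|h_a\|^2$. On the other hand,
$$\alpha+\Delta_a(z)\ge\frac\alpha{\alpha+\psi}\big(\alpha+\psi+\Delta_a(z)\big)\ge\frac{\alpha\eta}{\alpha+\psi}\big(\alpha+\Delta_a(w)\big).$$
Together these give $s\le4\sqrt{\gamma(\alpha+\psi)/\eta}\,\|h\|_w$.

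In general, the sets on which the arms are optimal are closed intervals covering the segment. So $b$ and $b'$ are linked by at most $K-1$ ties, and we add the bounds. $\square$

Let $\mathcal T=\{(2/3)^i:0\le i\le\lceil\log_{3/2}T\rceil\}$. Call two positive numbers *close* if their ratio lies in $[1/1.1,\,1.1]$.

**Lemma A.3 (Chaining at one context).** *Let $\alpha\ge Z/T$ and $w\in\mathbb U$. On a finite probability space, let $\mathcal E_0\subset\dots\subset\mathcal E_L$ be a filtration with $\mathcal E_0$ trivial and $L\ge1$, and let $u\in\mathbb U$ be $\mathcal E_L$-measurable. Put $y^j=\mathbb E[u\mid\mathcal E_j]$ and $\mathsf r=\min_a\mathbb E\Delta_a(u)$. Assume:*

1. *For $j<L$ and $\tau\in\mathcal T$, the values of $(u+\tau w)/(1+\tau)$ on each atom of $\mathcal E_j$ have an $(\alpha,\gamma_j)$-separable convex hull.*
2. *For some $\mathsf r_w\ge0$ and every $a$, the numbers $\alpha+\mathbb E\Delta_a(u)$ and $\alpha+\mathsf r_w+\Delta_a(w)$ are close.*

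*Then $\mathsf r\lesssim K^2L\log^2T\,(\alpha+I)$, where $I=\sum_{j<L}\gamma_j\,\mathbb E\|y^{j+1}-y^j\|_w^2$.*

*Proof.* We have $\mathsf r=\mathbb EV(u)-V(y^0)$ and $\mathbb E\Delta_a(u)=\mathsf r+\Delta_a(y^0)$. Minimizing over $a$ in condition 2 shows that $\alpha+\mathsf r$ and $\alpha+\mathsf r_w$ are close. Let $a_0$ be optimal at $w$. Condition 2 then gives
$$\Delta_a(y^0)\ge\tfrac12\Delta_a(w)-\tfrac15(\alpha+\mathsf r),\qquad\alpha+\mathbb E\Delta_{a_0}(u)\le1.21(\alpha+\mathsf r).\tag{1}$$

**Step 1: one level.** Fix $\tau\in\mathcal T$ and $j<L$. Put $\eta=\tau/(1+\tau)\le1/2$ and $\delta=y^{j+1}-y^j$. For $\theta\in[0,\eta]$ let
$$z_\theta=(1-2\eta)u+(\eta-\theta)y^{j+1}+\theta y^j+\eta w,$$
and let $b_\theta$ be optimal at $z_\theta$. Then $V(z_0)-V(z_\eta)=\int_0^\eta\ell_{b_\theta}(\delta)\,d\theta$.

Fix $\theta>0$ and condition on an atom of $\mathcal E_j$. Let $C$ be the convex hull of the values of $u$ on that atom, so that $Q=(1-\eta)C+\eta w$ is separable. Let $b'$ be optimal at $A=(1-\eta)y^j+\eta w$. For an arm $b$ whose event $E_b=\{b_\theta=b\}$ has probability $p_b>0$, put
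$$A_b=\mathbb E[z_\theta\mid E_b],\qquad h_b=\theta\,\mathbb E[\delta\mathbf 1_{E_b}].$$

We check the two hypotheses of Lemma A.2 on the segment $[A,A_b]$. Each of its points has the form $z=(1-\eta-\theta)y+\theta y^j+\eta w$ with $y\in C$. Also,
$$y^j\pm\mathbb E[\delta\mathbf 1_{E_b}]=\mathbb E\big[(1\pm(\mathbf 1_{E_b}-p_b))\,y^{j+1}\big]\in C,$$
because the weights are nonnegative with mean one. Hence $z\pm h_b\in Q$.

Next, write $z=(1-\eta)y'+\eta w$. Here $y'$ is a convex combination of $\mathbb E[u\mid E_b]$, $\mathbb E[y^{j+1}\mid E_b]$ and $y^j$. With $\Psi=\Delta_{a_0}(u)+\Delta_{a_0}(y^{j+1})+\Delta_{a_0}(y^j)$, convexity gives
$$\Delta_a(z)\ge\ell_{a_0}(z)-\ell_a(z)\ge\eta\Delta_a(w)-\Delta_{a_0}(y')\ge\eta\Delta_a(w)-\mathbb E[\Psi\mid E_b].$$

Apply Lemma A.2, divide by $\theta$, and use $\|h_b\|_w^2\le\theta^2p_b\,\mathbb E[\|\delta\|_w^2\mathbf 1_{E_b}]$:
$$\mathbb E\big[(\ell_b-\ell_{b'})(\delta)\mathbf 1_{E_b}\big]\le\frac{4K\alpha}\theta+4K\sqrt{\frac{\gamma_j}\eta\,\mathbb E[(\alpha+\Psi)\mathbf 1_{E_b}]\ \mathbb E[\|\delta\|_w^2\mathbf 1_{E_b}]}.$$
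Sum over $b$, noting that $\mathbb E\ell_{b'}(\delta)=0$ on the atom, and then average over atoms. By Jensen's inequality and (1), $\alpha+\mathbb E\Psi\le4(\alpha+\mathsf r)$. Cauchy–Schwarz now yields
$$\mathbb E\ell_{b_\theta}(\delta)\le\frac{4K^2\alpha}\theta+8K\sqrt{(\alpha+\mathsf r)\gamma_j\,\mathbb E\|\delta\|_w^2/\eta}.$$

**Step 2: all levels.** Integrate over $\theta$, using instead the bound $\ell_{b_\theta}(\delta)\le Z\le T\alpha$ when $\theta\le1/T$. Summing over $j$ telescopes. Since $V$ is positively homogeneous, multiplying by $1+\tau\le2$ gives
$$\mathbb EV(u+\tau w)\le\mathbb EV\big((1-\tau)u+\tau y^0+\tau w\big)+2\varepsilon,\tag{2}$$
where $\varepsilon=5K^2L\alpha\ln T+8K\sqrt{L(\alpha+\mathsf r)I}$.

**Step 3: removing the reference.** For $\tau\ge0$ let
$$F(\tau)=\mathbb E\max_a\big[\ell_a(u)-\tau\Delta_a(w)\big]-V(y^0),$$
so that $F(0)=\mathsf r$. Subtract $\tau V(w)+V(y^0)$ from (2) and apply (1). For $\tau\in\mathcal T$,
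$$\begin{aligned}F(\tau)&\le\mathbb E\max_a\big[(1-\tau)\ell_a(u)-\tau\Delta_a(y^0)-\tau\Delta_a(w)\big]-(1-\tau)V(y^0)+2\varepsilon\\&\le(1-\tau)F(3\tau/2)+\tfrac\tau5(\alpha+\mathsf r)+2\varepsilon.\end{aligned}$$
The first term vanishes at $\tau=1$, and the elements of $\mathcal T$ sum to at most 3. By induction, the smallest $\tau\in\mathcal T$ has $F(\tau)\le\frac35(\alpha+\mathsf r)+2|\mathcal T|\varepsilon$. This $\tau$ is at most $1/T$, so $F(0)\le F(\tau)+\alpha$. Hence $\alpha+\mathsf r\le5\alpha+5|\mathcal T|\varepsilon$. Solving this inequality for $\alpha+\mathsf r$ proves the lemma. $\square$

*Proof of Theorem 3.2.*

**Step 1: reduction to a prior.** The learner can replace each outcome coordinate by a Bernoulli variable with that mean. So we may assume that outcomes lie in $\{0,1\}^{d+1}$.

A deterministic algorithm is then a point of a countable power of $[K]$, which is compact and metrizable. By dominated convergence, its regret on each instance is a continuous function of that point. Probability measures on this space form a weakly compact convex set. Fan's (1953) theorem allows min and sup to be exchanged for a function that is affine in both arguments and continuous in the minimizing argument, when that argument ranges over a compact convex set. It therefore suffices to bound the Bayesian regret of Algorithm 1 under every finitely supported prior.

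**Step 2: most blocks are stable.** Fix a completed epoch. Then $N+1\le T$ and $\alpha=R/N\ge R/T\ge Z/T$. Let $x$ be an extra context drawn from $P$, independently of everything else given the instance.

Let $\mathscr F_i$ be generated by $x$ and the data set after block $i$ of the epoch. Let $\mathscr F_i'$ be generated by $\mathscr F_{i-1}$ and the contexts of block $i$. Along
$$\mathscr F_0\subset\mathscr F_1'\subset\mathscr F_1\subset\dots\subset\mathscr F_J,$$
the process $G_a=\alpha+\mathbb E[\Delta_a(m(x))\mid\cdot\,]$ is a martingale with values in $[\alpha,2T\alpha]$.

Let $n_a$ count the steps so far at which consecutive values of $G_a$ are not close. A step with ratio $\varrho$ satisfies $\sqrt\varrho\le(1+\varrho)/2$. If the two values are not close, it even satisfies $c_*\sqrt\varrho\le(1+\varrho)/2$. So $c_*^{n_a}\sqrt{G_a}$ is a supermartingale. At the end of the epoch, this gives $\mathbb Ec_*^{n_a}\le\sqrt{2T}$ and $\mathbb P(n_a>2\log_{c_*}T)\le1/T$.

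Call block $i$ *stable*, and write $\mathsf S_i\in\mathscr F_i$ for this event, if both of its steps join close values for every arm. With probability at least $1-K/T$, at least half the blocks are stable. The process $\mathsf r_i=\min_a\mathbb E[\Delta_a(m(x))\mid\mathscr F_i]$ is a supermartingale with values in $[0,Z]$. Therefore
$$\mathbb E\mathsf r_J\le\frac2J\sum_{i=1}^J\mathbb E[\mathsf r_J\mathbf 1_{\mathsf S_i}]+K\alpha\le\frac2J\sum_{i=1}^J\mathbb E[\mathsf r_i\mathbf 1_{\mathsf S_i}]+K\alpha.\tag{3}$$

**Step 3: one block.** Let $\mathcal D$ be the data before block $i$. Insert $x$ after the first $\nu$ contexts of the block. The sampling rule is fixed within the block, so the experiment can be generated as follows:

- Draw $\tilde x=(\tilde x_1,\dots,\tilde x_{N+1})$ i.i.d. from $P$.
- At each $\tilde x_s$, draw an arm by that rule and an outcome, and call the pair $O_s$.
- Draw $\nu$ independently, reveal $O_1,\dots,O_\nu$, and put $x=\tilde x_{\nu+1}$.

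Condition on $(\mathcal D,\tilde x)$. The posterior mean $\bar m=\mathbb E[m\mid\mathcal D,\tilde x]$ belongs to $\mathcal M$ by convexity. The order of the contexts does not affect this posterior. So, with $w=\bar m(x)$, the value of $G_a$ at $\mathscr F_i'$ is $\alpha+\mathsf r_w+\Delta_a(w)$ for some $\mathsf r_w\ge0$ that does not depend on $a$.

Let $L=1+\log_2N$. Apply Lemma A.1 to the set of contexts in $\tilde x$, with $k=2^j$ for each $j<L$. Let $\zeta_j$ list the cells that contain the models $(m+\tau\bar m)/(1+\tau)$, for all $\tau\in\mathcal T$ and all levels up to $j$. Let $\zeta_L$ be the instance itself. These variables do not depend on $\nu$. The variable $\zeta_0$ is constant, and for $j<L$ the entropy of $\zeta_j$ is at most $|\mathcal T|\kappa2^{j+1}$.

Condition also on $\nu$ and $O_{\le\nu}$. On $\mathsf S_i$, Lemma A.3 applies with $u=m(x)$, $\mathcal E_j=\sigma(\zeta_j)$, $\gamma_j=4R/2^j$ and $\mathsf r=\mathsf r_i$.

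It remains to bound $I$. On $\mathsf S_i$, the sampling probabilities at $x$, which are computed from $\mathscr F_{i-1}$, satisfy
$$p_a\ge\frac{\min_bG_b}{KG_a}\ge\frac{\alpha+\mathsf r_w}{1.21K(\alpha+\mathsf r_w+\Delta_a(w))}\ge\frac\alpha{2K(\alpha+\Delta_a(w))}.$$
Given $(\mathcal D,\tilde x)$, the arms are independent of the instance. For each fixed $\nu$, Pinsker's inequality therefore bounds the conditional mutual information from below:
$$\mathrm{MI}(O_{\nu+1};\zeta_{j+1}\mid O_{\le\nu},\zeta_j)\ge2\,\mathbb E\sum_ap_a\|y_a^{j+1}-y_a^j\|^2\ge\frac1K\,\mathbb E\big[\mathbf 1_{\mathsf S_i}\|y^{j+1}-y^j\|_w^2\big].$$
By the chain rule, the left sides sum over $\nu=0,\dots,N$ to at most the entropy of $\zeta_{j+1}$. Averaging over $\nu$ gives, for $j\le L-2$,
$$\gamma_j\,\mathbb E\big[\mathbf 1_{\mathsf S_i}\|y^{j+1}-y^j\|_w^2\big]\le16K|\mathcal T|\kappa\alpha.$$
For $j=L-1$, the same quantity is at most $\gamma_{L-1}=4\alpha$. Lemma A.3 and (3) now give
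$$\mathbb E\mathsf r_J\lesssim K^3D^3\log^7T\cdot R/N.\tag{4}$$

**Step 4: summing the regret.** The sampling rule satisfies $\sum_ap_aG_a\le K\min_aG_a$. The smallest posterior gap at a fresh context can only decrease in expectation as data are added. By (4) for the preceding epoch, each round of epoch $N\ge2$ thus has expected regret $O(K^4D^3\log^7T\cdot R/N)$. An epoch has at most $JN$ rounds, there are $O(\log T)$ epochs, and the first costs at most $JZ$. The total is $O(K^5D^3\log^9T\cdot R)$. $\square$

### A.2 Proof of Theorem 3.3

Fix a price and a box, with weights $\omega_i$. Deleting contexts can only raise the weights of the others, so we may assume that every $\omega_i$ is positive.

We first bound the weights. Let $a$ be optimal at $u$ and $b$ at $v$, and let $h=\max\{\|u_a-v_a\|,\|u_b-v_b\|\}$. Then $\Delta_a(v)+\Delta_b(u)\le2Zh$. Using the arm that attains $h$,
$$\omega_k(u,v)\le\frac{2Zh}{k/T+h^2}\le Z\sqrt{T/k}.\tag{5}$$

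The *ideal instance* $\sigma$ has $P$ uniform on the box and independent Bernoulli outcome coordinates with means $u_i^{\sigma_i}$. The *real instance* uses the means of $m_\sigma$ instead. Under any policy, their trajectories are within $T(d+1)\xi$ in total variation. So their priced regrets differ by at most $(d+2)Z/T$, and their CBwK regrets by at most $2(d+1)/T$.

We work with ideal instances and uniform $\sigma$. Non-null means lie in $[c_0/2,1-c_0/2]$. Hence one pull of $a$ at context $i$ has KL divergence at most $\chi\|u^+_{i,a}-u^-_{i,a}\|^2$ between the two signs, where $\chi=4(d+1)/c_0$.

**Step 1: an exponential moment.** Condition on the sequence of contexts. Let $A$ be the set of indices $i$ that occur at least $T/(2k)$ times. Let $Y=\sum_iY_i$ be the sum of the gaps incurred, split by context, and put $s=4\chi/(Z\sqrt T)$. We claim that every algorithm satisfies
$$\mathbb Ee^{-sY}\le\exp\Big(-\frac s{32\chi}\sum_{i\in A}\omega_i\Big).\tag{6}$$

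Consider first one context $i\in A$ and a deterministic strategy for it. Charge each pull of $a$ the amount $k/T+\|u^+_{i,a}-u^-_{i,a}\|^2$. Cut the transcript at the first pull that brings the total charge to at least $1/(2\chi)$, just before its outcome is seen. Such a pull exists because $i\in A$.

The two laws of the cut transcript have KL divergence at most $1/2$, and so total variation at most $1/2$. On every cut transcript, the gaps under the two signs add up to at least $\omega_i/(2\chi)$. Thus $Y_i\ge\omega_i/(4\chi)$ with probability at least $1/4$. By (5), $s\omega_i/(4\chi)\le1$, and so $\mathbb Ee^{-sY_i}\le1-s\omega_i/(32\chi)$.

For the whole box, the posterior of $\sigma$ is at all times a product, whose $i$-th factor depends only on the history at context $i$. Given that history, let $\Phi_i$ be the largest conditional expectation of $e^{-sY_i}$ over strategies for the remaining visits to $i$. Each round changes just one $\Phi_i$ and does not increase it in expectation. So $\prod_i\Phi_i$ is a supermartingale, and its final value is $\mathbb E[e^{-sY}\mid\text{history}]$. This proves (6).

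**Step 2: part (a).** A $\mathrm{Bin}(T,1/k)$ variable has median at least $\lfloor T/k\rfloor\ge T/(2k)$, so $\mathbb P(i\in A)\ge1/2$. Jensen's inequality and (6) give $\mathbb EY\ge\sum_i\omega_i/(64\chi)$, which proves (a).

**Step 3: part (b).** Since $\omega_i>0$, the null arm fails to be optimal at one or both of $u_i^\pm$. This forces $\|\lambda\|_1\le2/c_0$. We may assume $d\le T$, since otherwise (5) makes the statement trivial.

Let $\mathcal S$ be the set of $\sigma$ for which the null arm is not optimal at $k/2$ or more contexts. It has probability at least $1/2$. For $\sigma\in\mathcal S$, a policy that is greedy at price $\lambda$ has per-round mean reward $\bar f_\sigma$ and mean costs $\bar g_{\sigma,j}\ge c_0/4$. Put
$$B_j(\sigma)=\big\lceil T\bar g_{\sigma,j}+\sqrt{T\ln(dT)}\big\rceil+1\ge\rho T.$$
By Hoeffding's inequality, the greedy policy is stopped with probability at most $1/T$. So $\mathrm{OPT}_{\rm DP}\ge T\bar f_\sigma-1$.

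Fix an algorithm for each budget, let it play the null arm after it stops, and let $Y_{\boldsymbol B}$ be its total gap. It consumes at most $\boldsymbol B$, so its expected reward is at most
$$T\bar f_\sigma-\mathbb EY_{\boldsymbol B}+\langle\lambda,\boldsymbol B-T\bar{\boldsymbol g}_\sigma\rangle.$$
With budget $\boldsymbol B(\sigma)$, its regret on instance $\sigma$ is therefore at least $\mathbb EY_{\boldsymbol B(\sigma)}-O(\sqrt{T\log(dT)}/c_0)$.

The vector $\boldsymbol B(\sigma)$ takes at most $(2T)^d$ values. Given the contexts,
$$\mathbb E\big[e^{-sY_{\boldsymbol B(\sigma)}}\mid\sigma\in\mathcal S\big]\le2\sum_{\boldsymbol B}\mathbb Ee^{-sY_{\boldsymbol B}}.$$
Apply (6) to each term, use Jensen's inequality, and average over the contexts:
$$\mathbb E\big[Y_{\boldsymbol B(\sigma)}\mid\sigma\in\mathcal S\big]\ge\frac1{64\chi}\sum_i\omega_i-\frac{\ln(2(2T)^d)}s.$$
The last term is $O(\sqrt T\log T)$. So some $\sigma\in\mathcal S$, with its budget, attains the bound in (b). $\square$

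### A.3 Proof of Theorem 3.4

Consider a pair $(u,v)$ in a box, with weight $\omega>0$. Put $h=v-u$, $z_\theta=u+\theta h$ and $S_a=\Delta_a(u)+\Delta_a(v)$. The function
$$\Phi(\theta)=\min_a\big[(1-\theta)\Delta_a(u)+\theta\Delta_a(v)\big]$$
is concave, vanishes at 0 and 1, and has at most $K-1$ kinks. Its maximum satisfies $\Phi^*\ge\min_aS_a/2\ge\omega k/(2T)$. Moreover,
$$\Delta_a(z_\theta)=(1-\theta)\Delta_a(u)+\theta\Delta_a(v)-\Phi(\theta).$$

Write $\Phi$ as a sum of tent functions, one for each kink. A kink at $\theta$ with slope change $s$ contributes at most $s\eta$, where $\eta=\min\{\theta,1-\theta\}$. So some kink has $s\eta\ge\Phi^*/K$. At that kink, $s=|\ell_b(h)-\ell_{b'}(h)|$ for two arms optimal at $z_\theta$.

Split $h$ into its reward part and its cost part. One of them, $h'$, has $|\ell_b(h')-\ell_{b'}(h')|\ge s/2$. For every $a$,
$$\Delta_a(z_\theta+\eta h')+\Delta_a(z_\theta-\eta h')\ge2\Delta_a(z_\theta)+\frac{\eta s}2\ge\frac{\Delta_a(z_\theta)+\Phi^*}{2K}\ge\frac{\max\{\Phi^*,\eta S_a\}}{2K}.$$
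Also $\eta S_a\ge\eta\omega\|h_a\|^2\ge\omega\|2\eta h'_a\|^2/2$. So the pair $z_\theta\pm\eta h'$ has weight at least $\omega/(8K)$.

Do this at every context of positive weight. Keep the contexts of the type, reward or cost, that has the larger total weight. By symmetry, suppose it is the reward type. Averaging the witnesses $m_\sigma$ with product weights gives a model within $\xi$ of any prescribed points on the segments $[u_i^-,u_i^+]$. Take $\boldsymbol g$ from the model with parameters $\theta_i$, and take $f_\sigma$ from the model with parameters $\theta_i+\sigma_i\eta_i$. The pairs $(f_\sigma,\boldsymbol g)$ witness a box in $\mathcal F\times\{\boldsymbol g\}$ with at least a $1/(16K)$ fraction of the original weight. $\square$

### A.4 Proof of Proposition 3.5

By Theorem 3.1, it suffices to estimate the box complexity for large $T$. As in Appendix A.2, only $\lambda\le8$ matters.

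A pair has positive weight only if the non-null arm has scores $s_+>0$ and $-s_-<0$ at its two points. That arm's two rows are then at least $(s_++s_-)/9$ apart, so
$$\omega_k\le\min\Big\{\frac{s_+T}k,\ \frac{s_-T}k,\ \frac{81}{s_++s_-}\Big\}.$$
Let $N(\mu)$ be the largest number of contexts on which, for a single $\lambda\le8$, the functions $f-\lambda g$ realize all sign patterns with margin $\mu/2$. For $\mu\ge18\xi$, the contexts of a box with $\min\{s_+,s_-\}\ge\mu$ form such a set. Hence
$$\mathsf{Box}(T;\mathcal M)\le T\mu+41N(\mu)/\mu.\tag{7}$$

**Opposite monotonicity.** Every $f-\lambda g$ is nondecreasing, so $N(\mu)\le1$. Take $\mu=T^{-1/2}$ in (7).

**Equal monotonicity.** Every $f-\lambda g$ has total variation at most $9/2$. The alternating sign pattern gives $N(\mu)\lesssim1/\mu$, and (7) gives $O(T^{2/3})$.

For the converse, take $k=\lceil T^{1/3}\rceil$, $x_i=i/k$, $g(x)=(1+x)/3$ and $\lambda=1$. Every choice $f(x_i)=g(x_i)\pm1/(12k)$ extends to a member of $\mathcal F$. Each pair has weight of order $k$, so the total is of order $T^{2/3}$.

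**Concave rewards and convex costs.** Every $f-\lambda g$ is concave and 9-Lipschitz. In a shattered set, each point is therefore at distance at least $\mu/9$ from the convex hull of the others. So the hulls of distinct nonempty subsets are $\mu/9$ apart in Hausdorff distance. Convex subsets of the unit ball have Hausdorff metric entropy $O_q(\varepsilon^{-(q-1)/2})$ (Bronshtein, 1976). Thus $N(\mu)=O_q(\mu^{-(q-1)/2})$, and taking $\mu=T^{-2/(q+3)}$ in (7) gives the upper bound.

For the converse, keep this $\mu$. Choose $k=\Theta_q(\mu^{-(q-1)/2})$ rational points on the unit sphere, at mutual distance at least $2\sqrt\mu$. Take $g=1/2$, $\lambda=1$ and
$$f_\sigma(x)=\tfrac12+\mu-\max\Big\{0,\ \max_{i:\sigma_i=-}\big(\langle x-x_i,x_i\rangle+2\mu\big)\Big\}.$$
This function is concave and 1-Lipschitz, takes values in $[\frac12-\mu,\frac12+\mu]$, and has $f_\sigma(x_i)=\frac12+\sigma_i\mu$. Since $k/T=\Theta_q(\mu^2)$, the total weight is $\Theta_q(T\mu)=\Theta_q(T^{(q+1)/(q+3)})$. $\square$

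## B PROOF OF RESULTS IN SECTION 4

*Proof of Theorem 4.1.* We show that $\mathrm{Reg}(T)\lesssim nW$. We may assume $24nW\le T$, so that $b_j\in[\rho/2,1]$. We analyze a run that ignores the stopping rule, and show that with high probability the rule is never triggered.

We use two facts about a convex body $E\subset\mathbb R^{d+1}$ with centroid $o$:

- Every half-space containing $o$ contains at least a $1/e$ fraction of the volume of $E$ (Grünbaum, 1960).
- If $p\in E$, then $o-(p-o)/(d+1)\in E$ (the classical Minkowski–Radon inclusion).

For a policy $\pi$, let $\mathcal L(\pi,\lambda)$ be the mean of $\hat{\mathcal L}_t(\lambda)$ when $\pi$ is played. Let $\phi(\lambda)=\max_\pi\mathcal L(\pi,\lambda)$, and let $\lambda^*$ minimize $\phi$ on $\Lambda$, with value $\phi^*$. Since $\langle\lambda^*,\boldsymbol b\rangle\le\phi^*\le\phi(0)\le1$, we have $\|\lambda^*\|_1\le2/\rho$. Weak duality gives
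$$\mathrm{OPT}_{\rm DP}\le T\,\mathrm{OPT}\le T\phi^*+24nW.\tag{8}$$

**Step 1: Stage 1 is short.** On $E$, one round changes $S$ by at most $4/\rho\le W$. So $|S|\le2W$ on $E$ throughout a trial. The body contains a vertical chord longer than $\epsilon$, so a trial lasts at most $4W/\epsilon$ rounds.

We claim that each pass of the loop removes at least a $1/(2e)$ fraction of the volume of $E$. Lowering $\bar v$ is a cut through the centroid $o$, so Grünbaum's inequality applies. A success removes the set $\{S>\Gamma\}$. If $S(o)>\Gamma$, Grünbaum's inequality applies again.

Otherwise $|S(o)|\le H$. Since $\max_E|S|\ge W$, the second fact gives $p\in E$ with $S(p)-S(o)\ge(W-H)/(d+1)$. Shrink $E\cap\{S\ge S(o)\}$ toward $p$ by the factor $1-\frac1{2(d+1)}$. The image has at least a $1/(2e)$ fraction of the volume of $E$, and on it
$$S\ge-H+\frac{W-H}{2(d+1)^2}>\Gamma.$$
This proves the claim.

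Each $l_i$ is 1-Lipschitz in $\ell_1$, and $\Lambda$ has $\ell_1$ diameter at most $6/\rho$. While the loop continues, $E$ therefore contains a copy of $\Lambda$ scaled by $\epsilon\rho/12$, times an interval of length $\epsilon/2$. Its volume is then at least $T^{-(d+1)}\mathrm{vol}(\Lambda)$, and initially it is at most $\mathrm{vol}(\Lambda)$. Since $1-1/(2e)\le e^{-1/5}$, there are at most $n_1$ passes and $n$ trials. Hence $T_0\le4nW/\epsilon=T/2$.

**Step 2: the cuts are valid.** Let $\pi_t$ be the policy used in round $t$. By Azuma's inequality for each outcome coordinate, with probability at least $1-1/T$,
$$\Big|\sum_{t\in I}\big(\hat{\mathcal L}_t(\lambda)-\mathcal L(\pi_t,\lambda)\big)\Big|\le\Gamma\quad\text{for all intervals }I\text{ and all }\lambda\in\Lambda.\tag{9}$$

Within a trial, $\sum_t(\phi(\lambda_c)-\mathcal L(\pi_t,\lambda_c))$ has nonnegative terms and conditional mean at most $R_0$. It exceeds $2R_0$ with conditional probability at most $1/2$. So, with probability at least $1-n_12^{-n_2}\ge1-1/T$, no pass contains $n_2$ such trials. Assume this event and (9) from now on.

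By (9), each $l_i$ is a lower bound on the Lagrangian of its policy. When $\bar v$ is lowered, some failed trial, of length $N$, satisfies
$$N(\phi(\lambda_c)-v_c)-H\le S(\lambda_c,v_c)<-H,$$
so $\phi^*<v_c$. Thus $\bar v\ge\phi^*$ at all times. From here on, $\hat\phi$ denotes the function at the end of Stage 1. It satisfies $\hat\phi\ge\phi^*-\epsilon$.

**Step 3: Stage 2 makes up for the trials.** Fix $\lambda\in\Lambda$ and put $y=(\hat\phi(\lambda)-\phi^*)_+$. Consider a trial run with function $\hat\phi_{\rm old}\le\hat\phi$ and level $\bar v\ge\phi^*$. Some $\lambda_0$ has $\hat\phi_{\rm old}(\lambda_0)\le\bar v-\epsilon$, while $\hat\phi_{\rm old}(\lambda)\le\bar v+y$.

Put $\lambda_1=(\epsilon\lambda+y\lambda_0)/(\epsilon+y)$. By convexity, both $(\lambda_0,\bar v)$ and $(\lambda_1,\bar v)$ lie in the body of that trial. Since $S$ is affine and decreasing in $v$,
$$S(\lambda,\phi^*)\ge S(\lambda,\bar v)=S(\lambda_1,\bar v)+\frac y\epsilon\big(S(\lambda_1,\bar v)-S(\lambda_0,\bar v)\big)\ge-2W-\frac{4Wy}\epsilon.$$
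Summing over at most $n$ trials gives
$$\sum_{t\le T_0}\big(\hat{\mathcal L}_t(\lambda)-\phi^*\big)\ge-2nW-Ty/2.$$
We also have $(T-T_0)(\hat\phi(\lambda)-\phi^*)\ge Ty/2-T\epsilon$. Adding the two inequalities,
$$\sum_{t\le T_0}\hat{\mathcal L}_t(\lambda)+(T-T_0)\hat\phi(\lambda)\ge T\phi^*-10nW.$$
By von Neumann's minimax theorem, the mixture chosen in Stage 2 attains this bound for all $\lambda$ at once. With (9),
$$\sum_{t\le T}\hat{\mathcal L}_t(\lambda)\ge T\phi^*-10nW-\Gamma\quad\text{for all }\lambda\in\Lambda.\tag{10}$$

**Step 4: budget and reward.** By (9), $\sum_t\hat{\mathcal L}_t(\lambda^*)\le T\phi^*+\Gamma$. Compare this with (10) at $\lambda^*+\boldsymbol e_j/\rho\in\Lambda$ to obtain
$$\sum_tc_{t,j}\le Tb_j+\rho(10nW+2\Gamma)\le B_j-1.$$
So play is never stopped. By (10) at $\lambda=0$, the reward is at least $T\phi^*-10nW-\Gamma$. The excluded events have probability at most $2/T$. Together with (8), this gives $\mathrm{Reg}(T)\le34nW+\Gamma+2$. $\square$
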